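# PaceSFL: A Steinitz Lemma for Asynchronous Streams and Near-Optimal Label Balance in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous Split Federated Learning (SFL), client speeds dictate the order in which the server sees labels. Buffering activations can repair this order, but every buffered activation keeps a client idle. We determine, up to logarithmic factors, how much waiting label balance requires when workloads are known. Suppose that $N$ clients cycle through arbitrary lists of vectors from the unit ball of an $M$-dimensional normed space, with an arbitrary turnaround time for each item. We prove that choosing initial phases and inserting pauses keeps the running sum within $O(M\log^7 n)$ of a straight line, while at most $O(M\log^7 n)$ clients wait at any instant. Here $n$ bounds the size parameters, and no list is reordered. This is a Steinitz lemma under precedence and timing constraints. The factor $M$ is necessary, and with $o(M/\log N)$ waiting clients the label imbalance can be forced up to $\Omega(\sqrt N)$. We also derive a convergence bound for the top model in which label skew causes no bias floor.

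**Index Terms**—Split Federated Learning, Asynchronous Training, Steinitz Lemma, Discrepancy, Scheduling.

## I. Introduction

SFL places the bottom layers of a model on the clients and the top layers on a parameter server (PS) [2]. A client uploads activations and labels, then waits for a split-layer gradient. Asynchronous execution removes the barrier across clients. Under non-IID data, however, it feeds the top model an unevenly distributed sequence of labels.

Cheng et al. [1] call this effect *horizontal inconsistency*. Their system, CoASFL, buffers activations and merges subsets whose label distribution is close to the global one. Their experiments show that a larger buffer improves accuracy but slows training, and they settle on capacity $N/5$. Their analysis controls one merged batch at a time, and their convergence bound retains a bias term. This leaves a basic question open: *how many clients must be kept waiting so that label imbalance never accumulates?*

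If all batches were available in any order, the Steinitz lemma would keep the imbalance at $O(M)$ for $M$ classes [6]. In SFL the server can only delay the next item of each client. We show that this weaker control achieves nearly the same bound, even when almost every client must be working at every moment. Our contributions are as follows.

- We design a scheduler, PaceSFL, for arbitrary known workloads and any norm. Both its accumulated error and its peak number of waiting clients are $O(M\log^7 n)$ (Theorem 1).
- We show that under this schedule label skew enters the top-model convergence bound only at second order in the step size, with polylogarithmic dependence on $N$ (Theorem 2).
- We prove that the factor $M$ is necessary, and that every buffering rule with $o(M/\log N)$ waiting clients can suffer imbalance $\Omega(\sqrt N)$ (Theorem 3).

Section II gives the model and Section III the scheduler. Section IV proves the upper bounds and Section V the lower bounds. Section VI discusses earlier work, and Section VII concludes.

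## II. Background and Motivation

### A. Asynchronous Split Federated Learning

Fix a norm $\|\cdot\|$ on $\mathbb R^M$. Client $i\in[N]$ has a cyclic list of at most $B$ *items*. Item $k$ has a turnaround time $t_{i,k}\ge1$ and a vector $v_{i,k}$ with $\|v_{i,k}\|\le1$. In SFL the list is a local epoch, an item is a mini-batch, $v_{i,k}$ is its label distribution, and the norm is $\ell_1$. At full speed, client $i$ has drift
$$m_i=\sum_k v_{i,k}\Big/\sum_k t_{i,k}.$$

A *schedule* assigns service times to finitely many consecutive items of each cyclic list, starting anywhere in the list. If item $k$ is served at time $x$, its client *works* during $[x,x+t_{i,k+1})$. Item $k+1$ cannot be served before this interval ends. A client that is not working is *waiting*, and occupies at most one buffer slot.

We evaluate a schedule on the horizon $(0,T]$. Earlier services only specify the initial phases, which the scheduler chooses.

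**Assumption 1** *(Known Workloads).* The lists and turnaround times are known in advance.

Let $n$ be the least power of two that is at least $N$, $M$, $B$, $T$, every $t_{i,k}$, and a sufficiently large absolute constant. The symbols $c,C$ denote positive absolute constants, and $e(x)=e^{2\pi\mathrm ix}$.

### B. Characterization of Horizontal Inconsistency

Let $V_1,\dots,V_R$ be the label distributions served in $(0,T]$, in order, with ties broken arbitrarily. The *label imbalance* is
$$K=\min_{\Phi}\ \max_{a\le b}\Big\|\sum_{k=a}^{b}(V_k-\Phi)\Big\|_1, \tag{1}$$
where $\Phi$ ranges over label distributions. Any $k$ consecutive activations then have an average label distribution within $K/k$ of one fixed $\Phi$. A threshold on each merged batch does not bound $K$, because the errors of successive batches can add up.

### C. Discussion

The lists may be badly ordered, for example sorted by class, so a single client can have imbalance of order $B$. Moreover, one pause shifts the entire future of a client in all coordinates at once. The classes therefore cannot be scheduled separately, and neither can different periods of time.

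## III. System Design

### A. Overview

PaceSFL plans on a circle of length $P$. The *layout module* cuts each stream into nested blocks and reserves pauses between them. The *walk module* moves these blocks by correlated Brownian motions, from coarse to fine. The correlations keep the low-frequency Fourier coefficients of the combined stream near zero.

For a sufficiently small absolute constant $c_0$, set
$$\Lambda=\log_2n,\quad P=n^4,\quad \eta=n^{-14},\quad \kappa=n^{-19},\quad \mu=\frac{c_0}{\Lambda^2},\quad \lambda=\frac{\mu}{180\Lambda}.$$
For the *levels* $s=0,\dots,S$, where $S=5\Lambda$, set
$$\Xi_s=\frac{2^s}P,\qquad \tau_s=\frac{4\Lambda}{\Xi_s^2},\qquad h_s=\frac{64\Lambda}{\Xi_s},\qquad \mathcal F_s=\{\xi\in P^{-1}\mathbb Z:0<|\xi|\le\Xi_s\}.$$

By Auerbach's lemma, we may use a basis of unit vectors in which every $v_{i,k}$ has coordinates in $[-1,1]$. Put $d=M+1$. Split each item into $n^{13}$ consecutive *grains*, each with feature $u_g=n^{-13}(1,v_{i,k})\in\mathbb R^d$. The first grain of the item has *lag* $t_{i,k}$, and the others have lag $0$.

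### B. Layout Module

*1) Layouts and blocks.* A *layout* of a client is an initial segment of its infinite grain sequence, in which each grain may be followed by one *cut*. A cut has a level $s$ and carries a pause $h_s$. The nominal position $y_g$ is the sum of the lags through $g$ and the pauses before $g$. Grains are included as long as
$$(\text{lags through }g)+2\,(\text{pauses before }g)\le P. \tag{2}$$
Let $H$ be the total pause of the layout, including any cut after its last grain.

The cuts of level at most $s$ divide the layout into *level-$s$ blocks*. The *anchor* $y_b$ of a block $b$ is the position of its first grain. Its *span* is the distance from its first grain to its last. Its *scale* $\ell(b)$ is the least number in $\{1/\Xi_s,2/\Xi_s,4/\Xi_s,\dots,P\}$ that is at least its span. Its vector is
$$a_b=\Big(\sum_{g\in b}u_g\,e\big(-\xi(y_g-y_b)\big)\Big)_{\xi\in\mathcal F_s}\in\mathbb C^{\mathcal F_s\times[d]}.$$
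Translation by $x$ acts on this space by the diagonal unitary $U_x$ with entries $e(-\xi x)$.

This space has dimension at most $4n^6$. By (2), a layout meets at most $P$ items. For any choice of one layout per client and any level, it follows that
$$\sum_g\|u_g\|_\infty\le n^5,\qquad \sum_b\|a_b\|_2^2\le4n^{16}. \tag{3}$$

*2) Choosing the cuts.* The module runs $J=n^{36}$ rounds, each producing one layout per client. After $j$ rounds, define for a real interval $I$
$$\mathcal C^j_{s,\ell}(I)=\frac1{JP}\sum_b\int_I U_xa_ba_b^*U_x^*\,dx.$$
The sum is over all level-$s$ blocks of scale at most $\ell$ produced so far. In round $j+1$, the *leverage* of a level-$s$ block $b$ of scale $\ell$ is
$$\operatorname{lev}(b)=a_b^*\big(\kappa I+\mathcal C^j_{s,\ell}([-\ell,\ell])\big)^{-1}a_b.$$

Each layout is built one grain at a time. After appending a grain, inspect the current block at every level. If any has leverage above $\lambda$, insert a cut at the smallest such level.

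After all rounds, put $G_s=\mathcal C^J_{s,P}([0,P])$ and $W_s=\eta I+G_s$.

### C. Walk Module

Each client independently picks one of its $J$ layouts uniformly at random and translates it by a uniform element of $[0,P]$. This gives the initial grain positions $x_g(0)$.

The walk has its own clock. It passes through the levels $0,\dots,S$ and spends time $\tau_s$ at level $s$, divided into steps of length at most $n^{-27}$. The total time $t_{\rm end}$ is at most $n^9$, so $n^{37}$ steps suffice. During level $s$, each level-$s$ block moves rigidly.

At the start of a step, let $A$ have columns $U_{x_b}a_b$, where $b$ ranges over the current blocks and $x_b$ is the current anchor position. The step is *regular* if every column $a$ satisfies
$$a^*(\eta I+AA^*)^{-1}a\le 1/12.$$
During the step, the vector of anchors moves by $\Sigma\,d\beta$, where $\beta$ is a standard Brownian motion. In a regular step, $\Sigma$ is given by Lemma 2. Otherwise $\Sigma=I$.

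When the walk ends, each complete item is served at the position of its last grain.

## IV. Convergence Analysis

We first analyze the schedule and then the training process. We use two published inequalities.

*Matrix Bernstein* [17]. Let $X_i$ be independent, centered, Hermitian $p\times p$ matrices with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

*Erdős–Turán* [19], in its weighted form. Let $\nu$ be a positive measure of mass $m$ on $\mathbb R/P\mathbb Z$. For every arc $I$ and integer $Q\ge1$,
$$\Big|\nu(I)-\frac{m|I|}P\Big|\le C\Big(\frac mQ+\sum_{k=1}^Q\frac{|\hat\nu(k/P)|}k\Big).$$

**Lemma 1.** *The layouts have the following properties.*

*(a) For every layout, level $s$ and $z\in\mathbb R$, its level-$s$ blocks satisfy*
$$\sum_bU_{y_b+z}\,a_ba_b^*\,U_{y_b+z}^*\preceq\mu W_s.$$

*(b) The randomly chosen layouts satisfy $\sum_i\mathbb EH_i\le Cd\Lambda^7P$.*

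*Proof.* (a) Just before its last grain was appended, a block was empty or had leverage at most $\lambda$. Appending a grain cannot decrease the scale, so it cannot decrease the matrix that is inverted. The grain changes $a_b$ by at most $2n^{-10}$ in Euclidean norm. Hence every block has leverage at most
$$(\sqrt\lambda+2n^{-10}/\sqrt\kappa)^2\le2\lambda.$$
The matrices $\mathcal C^j_{s,\ell}$ increase with $j$ and $\ell$. For a block of scale $\ell$ and any $x$, we therefore have
$$U_xa_ba_b^*U_x^*\preceq2\lambda\big(\kappa I+\mathcal C^J_{s,P}([x-\ell,x+\ell])\big). \tag{4}$$

The next anchor follows $y_b$ by at least the span of $b$ plus $h_s$, which is at least $\ell(b)/2$. For one scale $\ell$, the intervals $[y_b-\ell,y_b+\ell]$ thus cover each real point at most $5$ times. They lie in $[-P,2P]$, so they cover almost every point of the circle at most $15$ times.

There are at most $S+1$ scales and at most $n^5$ blocks. Summing (4) gives the upper bound
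$$2\lambda\big(n^5\kappa I+15(S+1)G_s\big)\preceq\mu W_s.$$

(b) Fix $s$ and $\ell$, and put $\Gamma_j=\kappa I+\mathcal C^j_{s,\ell}([0,\ell])$. Let $k_j$ count the level-$s$ cuts in round $j+1$ that close a level-$s$ block of scale $\ell$. Each such block has leverage above $\lambda$. For $x\in[0,\ell]$,
$$U_x^*\Gamma_jU_x\preceq\kappa I+\mathcal C^j_{s,\ell}([-\ell,\ell]),$$
so $(U_xa_b)^*\Gamma_j^{-1}U_xa_b\ge\operatorname{lev}(b)$. Integrating over $x$ gives
$$\operatorname{tr}\big(\Gamma_j^{-1}(\Gamma_{j+1}-\Gamma_j)\big)\ge\frac{\lambda\ell k_j}{JP}.$$
By (3), $\operatorname{tr}(\Gamma_{j+1}-\Gamma_j)\le4n^{16}/J\le\kappa$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, telescoping yields
$$\frac1J\sum_jk_j\le\frac{2P}{\lambda\ell}\ln\det(\Gamma_J/\kappa). \tag{5}$$

Every vector contributing to $\Gamma_J$ comes from grains at positions $y\in[0,2\ell]$. Let $r=\lceil8\pi e\,\Xi_s\ell\rceil+20\Lambda$. For $|\xi|\le\Xi_s$, the Taylor polynomial of $e(-\xi y)$ of degree $r-1$ has error at most
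$$(4\pi\Xi_s\ell)^r/r!\le2^{-r}\le n^{-20}.$$
The vectors whose $d$ components are polynomials in $\xi$ of degree below $r$ form a subspace of dimension at most $dr$. By (3), $\Gamma_J-\kappa I$ has trace at most $4n^{16}$. Its compression to the orthogonal complement of this subspace has trace at most $4n^{16}n^{-40}\le\kappa$.

The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Hence
$$\ln\det(\Gamma_J/\kappa)\le dr\ln(1+4n^{35})+1\le Cd(\Xi_s\ell+\Lambda)\Lambda.$$
Substitute this into (5) and sum over the scales. The expected number of level-$s$ cuts is at most $CdP\Xi_s\Lambda^2/\lambda$. Multiplying by $h_s$ and summing over $s$ gives $CdP\Lambda^4/\lambda=O(d\Lambda^7P)$. ∎

The next lemma is a regularized form of the ellipsoid-fitting construction of Saunderson et al. [15].

**Lemma 2.** *In a regular step there is a real matrix $\Sigma$ such that $\Sigma\Sigma^{\mathsf T}$ has unit diagonal, $\Sigma\Sigma^{\mathsf T}\preceq\frac32I$, and $\|A\Sigma\|^2\le3\eta/8$.*

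*Proof.* The rows of $A$ for $\xi$ and $-\xi$ are conjugate, so $A^*A$ is real. Put
$$\Pi=(I+A^*A/\eta)^{-1}=I-A^*(\eta I+AA^*)^{-1}A.$$
Then $0\preceq\Pi\preceq I$, $\Pi_{bb}\ge11/12$, and $\|A\Pi\|^2\le\eta/4$.

Let $O_{bb'}=\Pi_{bb'}^2$. Each row of $O$ sums to at most $1$. Row $b$ of $I-O$ therefore has absolute sum at most $2(1-\Pi_{bb}^2)\le1/3$. The Neumann series solves $O\delta=\mathbf 1$ with all $\delta_b\in[\frac12,\frac32]$. Take $\Sigma=\Pi\operatorname{diag}(\delta)^{1/2}$. ∎

Thus every grain performs a standard Brownian motion, whether or not the steps are regular. Only the correlations depend on the past.

**Lemma 3.** *Attach to each grain of each of the $NJ$ layouts a $P$-periodic function $\Psi_g$ with positive semidefinite $p\times p$ values, where $p\le4n^6$. Suppose that*

1. *$\sum_g\Psi_g(y_g+z)\preceq\mu I$ for each layout and all $z$;*
2. *$\bar Y:=\mathbb E\sum_g\Psi_g(x_g(0))\preceq I$, where the sum is over the chosen layouts;*
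3. *the Lipschitz constants over the chosen layouts always sum to at most $n^{32}$.*

*Then, for each fixed $t^*\le t_{\rm end}$,*
$$\Pr\Big(\Big\|\sum_g\Psi_g(x_g(t^*))-\bar Y\Big\|>\frac12\Big)\le n^{-40}.$$

*Proof.* Write $\mathcal H_u\Psi(x)=\mathbb E\Psi(x+\sqrt u\,\zeta)$, where $\zeta$ is standard normal, and set
$$Y_t=\sum_g\mathcal H_{t^*-t}\Psi_g(x_g(t)).$$
The matrix $Y_0$ is a sum of independent client contributions, each between $0$ and $\mu I$. Its mean is $\bar Y$, because the initial translations are uniform. By matrix Bernstein, $\|Y_0-\bar Y\|\le1/4$ except with probability $2pe^{-1/(40\mu)}$. Condition on this event, and stop the process when $\|Y_t-Y_0\|$ reaches $1/4$. Until then $\|Y_t\|\le2$.

Every grain has unit variance rate, so Itô's formula gives $dY=\sum_b\Omega_b\,dx_b$. Here $b$ ranges over the current blocks, $u=t^*-t$, and
$$\Omega_b=u^{-1/2}\,\mathbb E_\zeta\big[\zeta\,\Psi_b(\sqrt u\,\zeta)\big],\qquad \Psi_b(z)=\sum_{g\in b}\Psi_g(x_g(t)+z).$$
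A current block has moved rigidly so far. The first hypothesis therefore gives $0\preceq\Psi_b\preceq\mu I$. By Cauchy–Schwarz,
$$\Omega_b^2\preceq u^{-1}\,\mathbb E_\zeta\Psi_b(\sqrt u\,\zeta)^2\preceq\frac\mu u\,\mathbb E_\zeta\Psi_b(\sqrt u\,\zeta).$$
Hence $\sum_b\Omega_b^2\preceq(\mu/u)Y_t$. The third hypothesis also gives $\|\sum_b\Omega_b^2\|\le n^{64}$. Since $\Sigma\Sigma^{\mathsf T}\preceq\frac32I$, the matrix quadratic variation satisfies
$$\|\langle Y\rangle\|\le\frac32\int_0^{n^9}\min\{n^{64},2\mu/u\}\,du\le200\mu\Lambda=:v.$$

We finish with the standard trace-exponential argument [17], [18]. For Hermitian $X$ and $Z$, the second derivative of $\operatorname{tr}e^X$ in direction $Z$ is at most $\operatorname{tr}(e^XZ^2)$. By Itô's formula,
$$\operatorname{tr}\exp\big(\vartheta(Y_t-Y_0)-\vartheta^2\langle Y\rangle_t/2\big)$$
is a supermartingale. Taking $\vartheta=\pm1/(4v)$ bounds the probability of stopping by $2pe^{-1/(32v)}$. As $v=200c_0/\Lambda$, a small enough $c_0$ makes the two failure probabilities sum to at most $n^{-40}$. ∎

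From now on, $x_g$ denotes the final position of grain $g$. Call a grain *marked* if it follows a cut or is the first grain of its layout. Put $h(g)=h_s$ after a level-$s$ cut, and $h(g)=H+n$ for the first grain.

**Lemma 4.** *With probability $1-O(1/n)$, all of the following hold.*

*(a) For consecutive grains, the slack $x_g-x_{g-1}-\operatorname{lag}(g)$ lies in $[0,2h(g)]$ if a cut separates them, and is zero otherwise.*

*(b) The coefficients $z(\xi)=\sum_gu_ge(-\xi x_g)$ satisfy $\sum_{\xi\in\mathcal F_S}\|z(\xi)\|_1\le1$.*

*(c) Each point of the circle lies in at most $Cd\Lambda^7$ of the arcs $[x_g-2h(g),x_g]$ of marked grains.*

*Proof.* (a) The displacement of a grain during level $s$ is Gaussian with variance $\tau_s$. It exceeds $h_s/4$ in absolute value with probability at most $2e^{-32\Lambda}$. There are at most $n^{18}$ grains, so a union bound excludes all these events.

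Two grains separated by a level-$s$ cut move together before level $s$. Their distance thus changes by at most $2\sum_{s'\ge s}h_{s'}/4\le h_s$. Grains not separated by a cut always move together.

(b) Fix the start of a step at level $s$. Attach to the first grain of each level-$s$ block the function
$$x\mapsto W_s^{-1/2}U_xa_ba_b^*U_x^*W_s^{-1/2},$$
and attach zero to all other grains. The hypotheses of Lemma 3 follow from Lemma 1(a), from $G_s\preceq W_s$, and from (3), respectively. Its conclusion gives $\eta I+AA^*\succeq W_s/2$. Every column then satisfies
$$a^*(\eta I+AA^*)^{-1}a\le2a^*W_s^{-1}a\le2\mu\le1/12.$$
So all steps are regular with probability at least $1-n^{-3}$.

Fix $\xi\in\mathcal F_S$ and a coordinate $l\in[d]$. Let $\alpha=4\pi^2\xi^2$ and
$$Z(t)=e^{-\alpha(t_{\rm end}-t)/2}\sum_gu_g(l)\,e(-\xi x_g(t)).$$
Let $s$ be the first level with $\xi\in\mathcal F_s$, and let $t_0$ be its starting time. Then $|\xi|>\Xi_s/2$, so $\xi^2\tau_s\ge\Lambda$. By (3),
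$$|Z(t_0)|\le n^5e^{-2\pi^2\Lambda}\le\sqrt\eta.$$

For $t\ge t_0$, Itô's formula gives
$$dZ=-2\pi\mathrm i\xi\,e^{-\alpha(t_{\rm end}-t)/2}\,\rho(t)\Sigma\,d\beta,$$
where $\rho(t)$ is row $(\xi,l)$ of $A$, evaluated at the positions at time $t$. Within a step starting at time $t'$, conditionally on the past,
$$\mathbb E\|\rho(t)-\rho(t')\|_2^2\le\alpha\,n^{10}n^{-27}\le\eta.$$
In a regular step, Lemma 2 therefore gives $\mathbb E\|\rho(t)\Sigma\|_2^2\le\frac34\eta+3\eta\le4\eta$.

Since $\int_0^\infty\alpha e^{-\alpha u}du=1$, the integral of $dZ$ over the regular steps after $t_0$ has second moment at most $4\eta$. Consequently,
$$\mathbb E\big[|Z(t_{\rm end})|\,\mathbf 1\{\text{all steps are regular}\}\big]\le3\sqrt\eta=3n^{-7}.$$
Sum over the at most $4n^6$ pairs $(\xi,l)$ and apply Markov's inequality.

(c) Fix a point $t$ on a grid of spacing $1/n$ on the circle. For a marked grain $g$, let $\psi_g$ equal $1$ on the arc $[t,t+3h(g)]$ and decrease linearly to $0$ within distance $h(g)$ of it.

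In one layout, the grains following level-$s$ cuts are nominally at least $h_s$ apart. Under any translation, at most $7$ of them lie in the supports of their functions. Hence $\sum_g\psi_g(y_g+z)\le50\Lambda$. By Lemma 1(b),
$$\mathbb E\sum_g\psi_g(x_g(0))\le\frac5P\sum_i\mathbb E(2H_i+n)\le C_1d\Lambda^7$$
for an absolute constant $C_1$.

Apply Lemma 3 to the functions $\psi_g/(C_1d\Lambda^7)$ at time $t_{\rm end}$, and take a union bound over the $n^5$ grid points. Since $h(g)\ge1/n$, an arc $[x_g-2h(g),x_g]$ that meets $[t,t+1/n]$ has $\psi_g(x_g)=1$. This proves (c). ∎

**Theorem 1** *(Asynchronous Steinitz Lemma). Under Assumption 1, there are a schedule, numbers $\theta_i\in[0,1]$ and a bound $D=O(M\log^7n)$ with the following properties.*

1. *At every instant of $[0,T]$, at most $D$ clients are waiting.*
2. *$\sum_i(1-\theta_i)\le D$.*
3. *For all $0\le a<b\le T$,*
$$\Big\|\sum_{\text{items served in }(a,b]}v-(b-a)\sum_i\theta_im_i\Big\|\le D. \tag{6}$$

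*For label distributions and the $\ell_1$ norm, this schedule has $K\le6D$.*

*Proof.* Fix an outcome satisfying Lemma 4.

*Feasibility.* All slacks are nonnegative, so serving each complete item at its last grain respects the turnaround times. By (2) and Lemma 4(a), the grains of a client lie in $[x_1,x_1+P)$, where $x_1$ is the position of its first grain.

Since $P>NT$, some closed arc of length $T$ contains no client's first grain. Identify this arc with $[0,T]$. Translate each client by a multiple of $P$ so that $x_1<0$ and $T<x_1+P$.

*Waiting.* Within $[x_1,x_1+P)$, a client can wait only in a slack interval $[x_{g-1}+\operatorname{lag}(g),x_g)$ or in the final interval $[x_{\rm last},x_1+P)$.

Let $\theta_iP$ be the sum of the lags in its layout. The next grain violated (2), so $\theta_iP>P-2H-n$. The final interval therefore has length at most $2(H+n)$. Modulo $P$, all these intervals lie in the arcs of Lemma 4(c). This proves the first claim. For client $i$ they have total length at least $(1-\theta_i)P$, so averaging over the circle proves the second.

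*Balance.* Let $f$ be a linear functional of norm at most $1$. Give each grain of an item with vector $v$ the weight $n^{-13}(1+f(v))\ge0$. The resulting measure has mass at most $2n^5$. Its Fourier coefficients are bounded by $\|z(\xi)\|_1$, because the basis vectors have norm one.

Erdős–Turán with $Q=n^5$ and Lemma 4(b) bound the discrepancy of this measure by a constant. Subtract the case $f=0$ and take the supremum over $f$. With $v(g)$ denoting the vector of the item containing $g$, we obtain
$$\Big\|\sum_{x_g\in(a,b]}n^{-13}v(g)-(b-a)m\Big\|\le C,\qquad m=\frac1P\sum_gn^{-13}v(g).$$

If some but not all grains of an item have appeared by time $t$, its client is waiting at $t$. Each client has at most one such item. Replacing grains by served items thus changes the sum by $O(d\Lambda^7)$.

Complete passes through list $i$ have drift exactly $m_i$, and the last partial pass causes an error of at most $2B$. Hence $\|m-\sum_i\theta_im_i\|\le2NB/P\le1/T$. This proves (6).

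*Labels.* Let $\Phi$ be a distribution of which $\sum_i\theta_im_i$ is a multiple. Summing the coordinates in (6) shows that the number of services in $(a,b]$ is within $D$ of $(b-a)\|\sum_i\theta_im_i\|_1$. So $\|\sum(V_k-\Phi)\|_1\le2D$ over any such interval, and at most $D$ services share one instant. A run of consecutive services differs from an interval by at most $2D$ items. Thus $K\le6D$. ∎

A buffer of $D$ activations therefore suffices, and all but $2D$ clients work at least half of the time. Some exceptions are unavoidable for general lists. A client that holds $B/2$ copies of $v$ followed by $B/2$ copies of $-v$, in a coordinate used by nobody else, cannot finish an epoch without error of order $B$.

We now turn to training. To isolate horizontal inconsistency, we hold the bottom model fixed. Let $f_l$ be the top-model loss on class $l$. Put $F=\sum_l\Phi(l)f_l$, where $\Phi$ attains (1). The PS performs $w_{k+1}=w_k-\gamma g_k$ at the $k$-th service. Norms of parameters and gradients are Euclidean.

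**Assumption 2** *(Smooth Class Losses).* Each $f_l$ is $L$-smooth with $\|\nabla f_l\|\le G$, and $F(w_1)-\inf F\le\Delta$.

**Assumption 3** *(Label Skew).* Given the schedule and the past, $g_k=\sum_lV_k(l)\nabla f_l(w_k)+\varepsilon_k$, where $\mathbb E\varepsilon_k=0$ and $\mathbb E\|\varepsilon_k\|^2\le\sigma^2$.

**Theorem 2.** *Under Assumptions 1–3, the schedule of Theorem 1 has $K=O(M\log^7n)$ and, for $\gamma\le1/(6L)$,*
$$\frac1R\sum_{k=1}^R\mathbb E\|\nabla F(w_k)\|^2\le\frac{4\Delta}{\gamma R}+6L\gamma\sigma^2+13\gamma^2L^2K^2(G^2+\sigma^2).$$

*Proof.* Let $E_k=\sum_{j<k}(V_j-\Phi)$, so that $\|E_k\|_1\le K$. Define $\tilde w_k=w_k+\gamma\sum_lE_k(l)\nabla f_l(w_k)$. Direct substitution gives
$$\tilde w_{k+1}=\tilde w_k-\gamma\big(\nabla F(w_k)+\varepsilon_k-b_k\big),$$
where $b_k=\sum_lE_{k+1}(l)\big(\nabla f_l(w_{k+1})-\nabla f_l(w_k)\big)$.

Put $\delta_k=\nabla F(\tilde w_k)-\nabla F(w_k)$ and $\chi=\gamma^2L^2K^2(G^2+\sigma^2)$. Smoothness gives $\mathbb E\|b_k\|^2\le\chi$ and $\|\delta_k\|^2\le\chi$. For any vectors,
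$$\langle a+\delta,a-b\rangle\ge\tfrac12\|a\|^2-\tfrac32\|\delta\|^2-\tfrac32\|b\|^2.$$
The descent inequality at $\tilde w_k$, together with $\gamma L\le1/6$, now yields
$$\mathbb EF(\tilde w_{k+1})\le\mathbb EF(\tilde w_k)-\frac\gamma4\,\mathbb E\|\nabla F(w_k)\|^2+\frac{13}4\gamma\chi+\frac32L\gamma^2\sigma^2.$$
Sum over $k$ and use $\tilde w_1=w_1$. ∎

The PS knows the labels and $\Phi$. It can therefore target any distribution $\Phi_0$ supported within the support of $\Phi$ by multiplying $f_l$ by $\Phi_0(l)/\Phi(l)$. This multiplies $L$, $G$ and the class gradient noise by at most the largest of these ratios.

## V. Evaluation

We evaluate PaceSFL against all feasible schedules. The following bounds apply to every rule for buffering, merging and timeouts, even with full knowledge of the workloads.

**Theorem 3.** *Let $M\ge8$ be even, let $M$ divide $N$, and let $T\ge CN\ln N$. There is an instance with single-class clients, lists of length one and turnaround times in $[1,3/2]$ on which every schedule satisfies the following. Let $\bar w$ be the time-average number of waiting clients.*

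*(a) If $\bar w\le cM/\ln N$, then $K\ge c\sqrt N$.*

*(b) If $\bar w\le N/2$, then $K\ge M/32$.*

*Proof.* Put $q=N/M$ and pair the classes. Each pair has clients $j=0,\dots,2q-1$. Even indices hold one class and odd indices hold the other. After scaling time by $2/3$, client $j$ has turnaround time $1/\omega_j$, where $\omega_j=1+j/(4q)$. Let $\Phi$ attain (1).

(a) Choose a multiple $T_0$ of $4q$ between $130q(1+\ln2q)$ and $140q(1+\ln2q)$. Some window $(t_0,t_0+T_0]$ has total waiting time at most $2\bar wT_0$. For small $c$, at least $M/4$ pairs then have waiting time at most $q/100$ in this window. Fix such a pair, and let $\varpi_j$ be the waiting time of client $j$.

Give weight $1$ to the class with the smaller $\Phi$-mass. Give the other class a weight in $[-1,0]$ such that the weighted $\Phi$-masses cancel. Let $Z(t)$ be the weighted number of services of this pair in $(t_0,t]$. Defining $Z$ in the same way for every pair, Cauchy–Schwarz gives
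$$\sum_{\text{pairs}}Z(t)^2\le2K^2. \tag{7}$$

The services of client $j$ in the window occur at times $y_k=y_0+k/\omega_j+\delta_k$, where $\delta_k$ is nondecreasing and lies in $[0,\varpi_j]$. Put $S_j(\omega)=\sum_ke(-\omega y_k)$.

For $l\ne j$, the ratio $\omega_l/\omega_j$ is at distance at least $|l-j|/(6q)$ from the integers. The geometric-series bound and summation by parts give
$$|S_j(\omega_l)|\le(1+3\pi\varpi_j)\frac{3q}{|l-j|}.$$
These cross terms sum to at most $13q^2(1+\ln2q)\le qT_0/10$.

At least $0.9q$ clients $l$ of weight one have $\varpi_l\le0.1$. Each is served at least $T_0-2$ times, with phases $e(-\omega_ly_k)$ within an angle of $\pi/3$. Hence $|S_l(\omega_l)|\ge(T_0-2)/2$ for these clients. Therefore
$$\sum_{l\text{ of weight }1}\Big|\int e(-\omega_lt)\,dZ(t)\Big|\ge\frac{qT_0}4.$$

The functions $e(\omega_lt)$ are orthogonal on the window. Integration by parts, Cauchy–Schwarz and Bessel's inequality bound the left side by
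$$q\,|Z(t_0+T_0)|+3\pi\sqrt q\,T_0\Big(\frac1{T_0}\int Z^2\Big)^{1/2}.$$
It follows that $Z(t_0+T_0)^2+T_0^{-1}\int Z^2\ge q/6000$. Sum over the $M/4$ pairs and apply (7) to get $4K^2\ge N/24000$.

(b) We may assume $K\le M$. In the rescaled time, there are at least $NT/2-N$ services, and each class has at most $q(3T/2+1)$ of them. Applying (1) to the whole sequence gives $\Phi(l)\le4/M$ for every class $l$.

Take $k=\lfloor M/8\rfloor$ consecutive services. The classes that appear in them have total $\Phi$-mass at most $4k/M\le1/2$. Thus $K\ge k/2\ge M/32$. ∎

By part (b), the bound $D$ in Theorem 1 is optimal up to the logarithmic factor. When $M\le N^{0.49}$ and $n$ is polynomial in $N$, part (a) also locates a threshold in the waiting budget:

| Waiting clients allowed | Best label imbalance on the worst instance |
|---|---|
| at most $cM/\log N$ | $\Omega(\sqrt N)$ |
| from $CM\log^7N$ to $N/2$ | between $\Omega(M)$ and $O(M\log^7N)$ |

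## VI. Related Work

Several SFL systems address label skew at the server. MergeSFL [3] merges activations synchronously, and GAS [4] generates supplementary activations. Kohankhaki et al. [5] assign clients to pooled batches using class counts and delay profiles. CoASFL [1] merges buffered activations asynchronously and is the source of our question. We are not aware of an earlier bound relating accumulated imbalance to the number of waiting clients.

The Steinitz lemma [6] allows arbitrary reordering, and its colorful version [7] reorders within each list. Russo and Wei [8] study an online ordering problem. The link between prefix sums and gradient methods is known [11], [12], and Theorem 2 adapts it. The new element here is a Steinitz-type bound with fixed list orders and nearly full client speed.

The closest scheduling results concern pinwheel problems, in which each task has one fixed period and there is a single resource. For periods at least $m$, Gąsieniec et al. [9] proved schedulability up to density $1-O(m^{-1/2})$. Fetik [10] recently improved this to $1-O(\log^3m/m)$ and showed that a nearly logarithmic loss is necessary. Our case $M=B=1$ is an analogue with minimum rather than maximum gaps, and we claim no advance there. Theorem 1 treats coupled coordinates and arbitrary lists, at a cost that is linear in the dimension and polylogarithmic in the list length.

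The proof uses several earlier ideas. Correlated random walks for discrepancy are due to Bansal [13] and to Lovett and Meka [14]. The covariance with prescribed diagonal comes from [15]. Inequality (5) is an elliptical potential argument as in [16], and Lemma 3 uses matrix martingale methods [17], [18]. To our knowledge, the leverage-triggered pauses and their combination with a walk on nested blocks are new.

## VII. Conclusion

For known workloads, label balance in asynchronous SFL costs about one waiting client per class, up to logarithmic factors. This holds for any client speeds and local data orders, and it follows from a Steinitz lemma for timed streams in an arbitrary norm.

The result has three limits. The construction takes polynomially many arithmetic operations in $n$, but its exponents are far too large for deployment. The optimal power of the logarithm is undetermined. Unpredictable turnaround times and the drift of the bottom models lie outside the model.
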